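# The least bidirectional information potential of independent non-Gaussian causes: a cube-root law above a critical rate

Claude

*Autonomous unpublished manuscript*

Information mechanics judges a representation $x$ of hidden causes $s$ by two information potentials, $\Phi[s|x]$ and $\Phi[x|s]$. They vanish together only when the causes are Gaussian, which leaves open how small their sum can be otherwise. This work considers $N$ independent causes with a common positive, non-Gaussian density of finite variance and Fisher information. Representations may have any dimension and depend on the causes directly, but carry at most $r$ nats per cause. The least sum undergoes a transition at a critical rate $r_*$, which is finite exactly when the density is a Gaussian convolution. For fixed $r<r_*$, it grows linearly in $N$, with a slope given by a one-cause formula. For fixed $r\ge r_*$, it is of order $N^{1/3}$. The lower bound follows from an uncertainty relation between the two potentials, and a one-dimensional code attains it up to constants. Coordinatewise encoders, encoders with additive Gaussian noise, and encoders that observe the causes through Gaussian noise all incur a linear cost.

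## Introduction

A representation is useful when it is simple both to produce and to interpret. Isomura [1] quantified this requirement through the information potential $\Phi$, the deficit in Stam's inequality [2], applied to the posterior $p(s|x)$ and to the encoder $p(x|s)$. When both potentials vanish, the joint law is Gaussian and the relation between $s$ and $x$ is affine, as in the classical theory of Gaussian conditionals [3,4]. It is argued in [1] that small potentials force a nearly affine relation. Related approximate rigidity theorems are known for autoencoders on finite spaces [5] and for nearly isometric maps [6]. Stability of the deficit of a single distribution has also been studied closely [7,8].

These results describe what follows from small deficits. They do not say how small the two potentials can be made when the causes are not Gaussian. With unlimited precision the question is empty, because a nearly noiseless copy of $s$ makes both potentials arbitrarily small; a similar limit occurs in variational autoencoders [9]. With a fixed number of nats per cause, encoding the causes separately costs an amount proportional to their number. Can joint encoding avoid this cost, and if so, what cost remains?

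The present work determines the order of the least cost at every fixed rate, for independent and identically distributed causes under mild regularity assumptions. Below a critical rate the cost is linear, and its slope is identified exactly. From the critical rate onwards it is proportional to the cube root of the number of causes, up to constants.

The lower bound treats the square root of the joint density as a wave function and rotates it without changing its Fisher information in $x$. Bounding the information from a quantum measurement by Fisher information or a logarithmic Sobolev inequality is an established idea [10–12]. Here it is used in reverse, with an improved measurement certifying a large classical potential. The upper bound builds on soft covering [13,14], Poisson codebooks [15], and slicing of the information spectrum [16]. The slices are smoothed as in the localisation formula for Schrödinger operators [17], so that Fisher information remains under control.

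## Results

### Bidirectional potential at a fixed information rate

Throughout, $s=(s_1,\dots,s_N)$ has independent coordinates with a common density $p_0$ on $\mathbb R$. This density is assumed to be continuous, everywhere positive, and **non-Gaussian**, with finite variance and finite Fisher information.

A *representation* is a random vector $x\in\mathbb R^m$, for any $m\ge1$, with finite second moments and a joint density satisfying $\sqrt{p(s,x)}\in H^1(\mathbb R^{N+m})$. The last condition says that both conditional Fisher informations are finite. Expectation is denoted by $\langle\cdot\rangle$. Following [1], let $J[s|x]=\langle|\nabla_s\log p(s|x)|^2\rangle$ and

$$\Phi[s|x]=H[s|x]+\frac N2\log\frac{J[s|x]}{2\pi eN}.\tag{1}$$

The potential $\Phi[x|s]$ is defined in the same way, with $m$ in place of $N$. The least bidirectional potential at rate $r\in[0,\infty)$ is

$$\Psi_N(r)=\inf\big\{\Phi[s|x]+\Phi[x|s]\;:\;I[s;x]\le Nr\big\},\tag{2}$$

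where the infimum ranges over representations of all dimensions.

Let $\gamma_\sigma$ be the centred Gaussian density of variance $\sigma^2$. Let $\sigma_*$ be the largest $\sigma$ for which $p_0=\nu*\gamma_\sigma$ with a probability measure $\nu$. If such a $\sigma>0$ exists, the largest one exists by tightness. The *critical rate* is

$$r_*=H[p_0]-\tfrac12\log(2\pi e\sigma_*^2),\tag{3}$$

with $r_*=\infty$ if no such $\sigma>0$ exists. For a finite Gaussian mixture with a common variance, $r_*$ is the information that a cause carries about its mixture component.

Below, $c$ and $C$ denote positive constants depending only on $p_0$ and $r$, unless stated otherwise. They never depend on $N$ or $m$.

### Only the posterior potential contributes at linear order

For every $r\ge0$,

$$\lim_{N\to\infty}\frac{\Psi_N(r)}N=\phi(r):=\inf\big\{\Phi[s_1|u]\;:\;I[s_1;u]\le r\big\},\tag{4}$$

where $u$ ranges over all random variables with $J[s_1|u]<\infty$ (see **SI.1** and **SI.8**). Moreover, $\phi(r)>0$ if and only if $r<r_*$ (see **SI.5**).

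The encoder potential is absent from the right-hand side of equation (4). Joint encoding can therefore keep the encoder simple at no cost per cause. For $r\ge r_*$, the linear term disappears altogether.

### Posterior and encoder potentials obey an uncertainty relation

For every $r\ge0$ there is $c>0$ such that, for all $N$ and $m$, every representation with $I[s;x]\le Nr$ satisfies

$$\Phi[s|x]\ge cN\qquad\text{or}\qquad\big(1+\Phi[s|x]\big)\,\Phi[x|s]^2\ge cN\tag{5}$$

(see **SI.2–SI.6**).

Two familiar classes of encoders consequently have linear cost at any fixed rate. The first consists of encoders $x=f(s)+\xi$ with independent, non-degenerate Gaussian noise, whether $f$ is linear or not. Whitening the noise leaves $\Phi[s|x]$ unchanged and makes $\Phi[x|s]=0$, so equation (5) gives $\Phi[s|x]\ge cN$. The second consists of encoders that treat the causes independently of one another (see **SI.6**).

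### A single output variable attains the cube-root law

Suppose that $r_*<\infty$. For every $N$ and every $w\ge1$, there is a representation with $m=1$ and a smooth positive joint density such that

$$I[s;x]\le Nr_*,\qquad\Phi[x|s]\le w,\qquad\Phi[s|x]\le\frac{CN}{w^2}\tag{6}$$

(see **SI.7** and **SI.8**). The encoder selects one of finitely many codewords and reports its index with a little noise. Its potential is bounded by the entropy of this selection, whereas the posterior potential is bounded in terms of the sharpness of the boundaries between codewords.

Equations (5) and (6) match. For $r\ge r_*$ and $1\le w\le c\sqrt N$, the least posterior potential compatible with $I[s;x]\le Nr$ and $\Phi[x|s]\le w$ is of order $N/w^2$. Minimising the sum gives, for every $r\ge r_*$ and all $N\ge1$,

$$cN^{1/3}\le\Psi_N(r)\le CN^{1/3}.\tag{7}$$

This includes the critical rate itself. For large $N$, equation (5) also shows that any representation attaining this order has both potentials of order $N^{1/3}$.

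### Gaussian sensory noise restores the linear cost

The construction above requires observations that determine the causes. Consider instead the Markov chain $s\to o\to x$, where $o$ equals $s$ plus independent Gaussian noise of covariance $\tau^2I$, with $\tau>0$. Then every representation satisfies

$$\Phi[s|x]\ge cN,\tag{8}$$

where $c>0$ depends only on $p_0$ and $\tau$ (see **SI.9**). No separate rate constraint is needed.

## Discussion

For many independent non-Gaussian causes at a fixed rate, the small-potential regime considered in [1] cannot be reached by any representation. When $r\ge r_*$ and the causes are accessible, the bidirectional criterion is minimised, up to a constant factor, by a symbolic code. Linear Gaussian encoders then exceed the optimum by a factor of order at least $N^{2/3}$. Rigidity at zero potential therefore does not predict which encoders the criterion prefers in high dimension.

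The constant in equation (7) is not determined here, nor is it shown that $\Psi_N(r)/N^{1/3}$ converges. The construction is an existence proof based on very large codebooks and supplies no efficient learning rule. Dependent causes and general sensory channels remain open.

# Supplementary Information

## SI.1 Basic inequalities and the one-cause lower bound

Three standard facts are used repeatedly. First, Stam's inequality [2] and Jensen's inequality give, for a $d$-dimensional vector $y$ and any conditioning variable $u$,

$$H[y|u]\ge\frac d2\log\frac{2\pi ed}{J[y|u]}.\tag{9}$$

Second, the score of a marginal or a mixture is a conditional mean of the original score. Fisher information therefore cannot increase when coordinates are integrated out, or when the conditioning variable is discarded or randomly processed.

Third, with the pointwise information gain $\iota(u,s)=\log\big(p(s|u)/p(s)\big)$, the conservation identities of [1] read

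$$H[s|u]=H[s]-\langle\iota\rangle,\qquad J[s|u]=J[s]+\langle|\nabla_s\iota|^2\rangle.\tag{10}$$

Define the *posterior width* $\sigma$ of a representation by $\sigma^2=N/J[s|x]$. If $I[s;x]\le Nr$, equations (1) and (10) give

$$\tfrac12\log(2\pi e\sigma^2)\ge H[p_0]-r-\frac{\Phi[s|x]}N,\qquad\sigma^2\le\frac1{J[p_0]}.\tag{11}$$

For the lower bound in equation (4), choose $i$ uniformly and independently from $\{1,\dots,N\}$, and put $u=(i,s_1,\dots,s_{i-1},x)$. The chain rule gives $H[s_i|u]=H[s|x]/N$, and hence $I[s_i;u]=I[s;x]/N\le r$. The second fact gives $J[s_i|u]\le J[s|x]/N$. Thus $\Phi[s|x]\ge N\Phi[s_i|u]\ge N\phi(r)$.

## SI.2 Localisation of the posterior

This section shows that, after one auxiliary observation, the posterior potential bounds the summed deviations of the coordinates from Gaussian form. The score estimate (12) is a case of equation (22) in [7]; a direct proof is included.

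Let $y=s+\sigma z$, where $z$ is an independent standard Gaussian vector. Let $a=a(x,y)$ be the conditional mean of $s$ given $(x,y)$, and put

$$\psi=\sqrt{p(s,x,y)}\in L^2(ds\,dx\,dy).$$

The norm of this real Hilbert space is denoted by $\|\cdot\|$. For fixed $(x,y)$, let $\Pi_i$ be the orthogonal projection, in the variable $s_i$, onto the unit vector $\gamma_{\sigma/\sqrt2}(s_i-a_i)^{1/2}$. Put $Q_i=1-\Pi_i$. Since $a$ does not depend on $s$, the operator $\Pi_i$ commutes with every operator acting on another coordinate of $s$.

For the calculation, choose units in which $\sigma=1$, and abbreviate $\Phi=\Phi[s|x]$. Let $\rho=\nabla_s\log p(s|x)$. Let $\rho_t$ be the score of $s+\sqrt t\,z$ given $x$, and put $J_t=\langle|\rho_t|^2\rangle$. Given $(x,s+\sqrt t\,z)$, the vector $\rho_t$ is the conditional mean both of $\rho$ and of $-z/\sqrt t$, and hence of $(\rho-\sqrt t\,z)/(1+t)$. It follows that $J_t\le N/(1+t)$. De Bruijn's identity [2] gives

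$$H[y|x]=H[s|x]+\frac12\int_0^1J_t\,dt\le\Phi+\frac N2\log(4\pi e).$$

By equation (9), $J_1\ge\frac N2e^{-2\Phi/N}\ge\frac N2-\Phi$.

Now $\nabla_s\log p(s|x,y)=\rho+z$ and $a=y+\rho_1$. Because $2\rho_1$ is the conditional mean of $\rho-z$ given $(x,y)$,

$$\big\langle|\nabla_s\log p(s|x,y)+2(s-a)|^2\big\rangle=\big\langle|\rho-z-2\rho_1|^2\big\rangle=2N-4J_1\le4\Phi.\tag{12}$$

The left-hand side equals $4\sum_i\|(\partial_i+s_i-a_i)\psi\|^2$. The Poincaré inequality for a Gaussian of variance $1/2$ gives $\|(\partial_i+s_i-a_i)\psi\|^2\ge2\|Q_i\psi\|^2$. Hence, in any units,

$$\sum_{i=1}^N\|Q_i\psi\|^2\le\tfrac12\Phi[s|x].\tag{13}$$

## SI.3 Rotations of the square-root density

Fix $v>0$ and a compact interval $T$ of length less than $v$. Define an antisymmetric operator of norm at most one on $L^2(\mathbb R)$ by

$$(Bf)(t)=f(t+v),\qquad(Bf)(t+v)=-f(t)\qquad(t\in T),$$

with $Bf=0$ elsewhere. Let $B_i$ be this operator acting on $s_i$, and put $G=\sum_iB_i$ and $\psi_\varepsilon=e^{\varepsilon G}\psi$. Then $\psi_\varepsilon^2$ is a probability density. Let $h(\varepsilon)$ be its conditional entropy of $x$ given $(s,y)$, so that $h(0)=H[x|s]$.

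The operator $e^{\varepsilon G}$ is orthogonal and acts on $s$ alone. It therefore preserves the law of $x$ and commutes with $\nabla_x$. Under $\psi_\varepsilon^2$, the conditional Fisher information of $x$ given $(s,y)$ is $4\|\nabla_x\psi_\varepsilon\|^2=J[x|s]$. Equation (9) then gives

$$h(\varepsilon)\ge h(0)-\Phi[x|s]\qquad\text{for every }\varepsilon.\tag{14}$$

Next, consider the speed of the rotation. Antisymmetry gives $\Pi_iB_i\Pi_i=0$, so $B_i=B_iQ_i+R_i$ with $R_i=Q_iB_i\Pi_i$. Here $\|R_i\|\le1$ and $\|R_i^*\psi\|\le\|Q_i\psi\|$. For $i\ne j$, the operators $R_i^*$ and $R_j$ commute, so the inner products satisfy $R_i\psi\cdot R_j\psi=R_j^*\psi\cdot R_i^*\psi$. Consequently,

$$\Big\|\sum_iB_iQ_i\psi\Big\|\le\sum_i\|Q_i\psi\|,\qquad\Big\|\sum_iR_i\psi\Big\|^2\le N+\Big(\sum_i\|Q_i\psi\|\Big)^2.$$

The Cauchy–Schwarz inequality and equation (13) yield

$$\|\psi_\varepsilon-\psi\|\le|\varepsilon|\,\|G\psi\|\le2|\varepsilon|\sqrt{N\big(1+\Phi[s|x]\big)}.\tag{15}$$

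## SI.4 Entropy change under rotation

For vectors $\alpha,\beta$ in a real Hilbert space, define

$$k(\alpha,\beta)=(\alpha\cdot\beta)\log\frac{|\alpha|^2}{|\beta|^2},$$

with $k=0$ if either vector vanishes. The map $\alpha\mapsto\alpha\log|\alpha|$ is $\frac12$-Hölder on the unit ball, with a universal constant. Indeed, if $|\alpha|\le|\alpha'|\le1$ and $d=|\alpha-\alpha'|$, its increment is at most

$$d\,\big|\log|\alpha'|\big|+|\alpha|\log\frac{|\alpha'|}{|\alpha|}\le d\log\frac2d+d.$$

Since $k$ is homogeneous of degree two, any pairs $\theta=(\alpha,\beta)$ and $\theta'=(\alpha',\beta')$ satisfy

$$|k(\theta)-k(\theta')|\le C\,(|\theta|+|\theta'|)^{3/2}\,|\theta-\theta'|^{1/2},\tag{16}$$

where $C$ is universal.

For $f\in L^2(ds\,dx\,dy)$, write $\alpha=f(s,\cdot,y)$ and $\beta=f(s+ve_i,\cdot,y)$, regarded as elements of $L^2(dx)$. Define

$$D_i(f)=\int_{\{s_i\in T\}}\Big[k(\alpha,\beta)-\int k\big(\alpha(x),\beta(x)\big)\,dx\Big]ds\,dy.$$

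The sets $T$ and $T+v$ are disjoint. Equation (16) and Hölder's inequality therefore give a universal constant $C_0$ such that

$$|D_i(f)-D_i(f')|\le C_0\|f-f'\|^{1/2}\qquad\text{whenever }\|f\|,\|f'\|\le1.\tag{17}$$

In particular, $|D_i(f)|\le C_0$ on the unit ball.

To differentiate $h$, put $n_\varepsilon^2=\int\psi_\varepsilon^2\,dx$ and write

$$h(\varepsilon)=\int n_\varepsilon^2\log n_\varepsilon^2\,ds\,dy-\int\psi_\varepsilon^2\log\psi_\varepsilon^2\,ds\,dx\,dy.$$

The rotation redistributes mass within orbits of at most $2^N$ values of $s$, so both integrals remain absolutely convergent. On one orbit, a Hilbert-space-valued solution of $\dot f=Gf$ satisfies

$$\frac d{d\varepsilon}\sum_s|f(s)|^2\log|f(s)|^2=2\sum_i\sum_{s:\,s_i\in T}k\big(f(s),f(s+ve_i)\big).$$

Apply this identity with values in $L^2(dx)$ and in $\mathbb R$, and integrate. Equation (16) with $\theta'=0$ justifies the exchange of integrals. The result is

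$$h'(\varepsilon)=2\sum_{i=1}^ND_i(\psi_\varepsilon).\tag{18}$$

## SI.5 Consequences of a sublinear posterior potential

Consider any sequence of representations, with $N$ and $m$ varying arbitrarily, such that $I[s;x]\le Nr$ and $\Phi[s|x]/N\to0$. By equation (11), after passing to a subsequence, $\sigma\to\bar\sigma\in(0,\infty)$.

Call an index $i$ *regular* if $\|Q_i\psi\|^2\le(\Phi[s|x]/N)^{1/2}$. By equation (13), the proportion of regular indices tends to one. Select an arbitrary regular index in each representation.

**(1) The prior is a Gaussian convolution.** Let $\omega=(s_{-i},y)$, where $s_{-i}$ lists the causes other than $s_i$. Define

$$q_\omega(t)=\frac1{p(\omega)}\int(\Pi_i\psi)^2\,dx\,\Big|_{s_i=t}.$$

This is a mixture of translates of $\gamma_{\sigma/\sqrt2}$, of total mass at most one. Replacing $\Pi_i\psi$ by $\psi$ gives the conditional density $q^\circ_\omega$ of $s_i$ given $\omega$. Because the causes are independent, $q^\circ_\omega(t)\propto p_0(t)\gamma_\sigma(y_i-t)$. Moreover,

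$$\big\langle\|q_\omega-q^\circ_\omega\|_{L^1}\big\rangle\le\|(\Pi_i\psi)^2-\psi^2\|_{L^1}\le2\|Q_i\psi\|\to0.\tag{19}$$

The variables $y_i$ are tight. Along a further subsequence, one can therefore choose values of $\omega$ for which $y_i\to\bar y$ and $\|q_\omega-q^\circ_\omega\|_{L^1}\to0$. Taking a vague limit of the mixing measures shows that $p_0(t)\gamma_{\bar\sigma}(\bar y-t)$ is a positive mixture of the functions $\gamma_{\bar\sigma/\sqrt2}(t-a)$. Each such function, divided by $\gamma_{\bar\sigma}(\bar y-t)$, is a positive multiple of $\gamma_{\bar\sigma}(t-2a+\bar y)$. Hence

$$p_0=\nu*\gamma_{\bar\sigma}\tag{20}$$

for a positive measure $\nu$, which necessarily has mass one.

Thus $\bar\sigma\le\sigma_*$, and equation (11) gives $r\ge r_*$. For $r<r_*$, no such sequence exists, so $\Phi[s|x]\ge cN$ for every representation with $I[s;x]\le Nr$. Together with equation (4), this gives $\phi(r)>0$. Conversely, $\phi(r)=0$ for $r\ge r_*$, as is seen by writing $s_1$ as $u$ plus independent Gaussian noise of variance $\sigma_*^2$.

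**(2) A suitable rotation changes the entropy at a rate proportional to $N$.** For a positive smooth function $q$ with surprisal $S=-\log q$, define the midpoint error

$$M_q(t)=S(t+v)-S(t)-vS'(t+v/2).$$

By equation (20), $p_0$ is smooth. Since $M_q=v^3S'''/24+o(v^3)$ as $v\to0$ and $p_0$ is not Gaussian, $v$ and a non-degenerate interval $T$ can be chosen so that $M_{p_0}$ has no zero on $T$.

With $t'=t+v/2$, the Gaussian $g=\gamma_{\sigma/\sqrt2}(\cdot-a)$ satisfies

$$\sqrt{g(t)g(t+v)}=e^{-v^2/4\sigma^2}g(t'),\qquad\log\frac{g(t)}{g(t+v)}=-v\,\frac{g'(t')}{g(t')}.$$

Substituting these identities into the definition of $D_i$ gives

$$D_i(\Pi_i\psi)=\big\langle\mathcal F_\sigma(q_\omega)\big\rangle,\qquad\mathcal F_\sigma(q)=e^{-v^2/4\sigma^2}\int_Tq(t+v/2)\,M_q(t)\,dt.\tag{21}$$

The midpoint error vanishes on quadratic surprisals, so $M_{q^\circ_\omega}=M_{p_0}$. Since $\langle q_\omega^\circ\rangle=p_0$,

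$$\big\langle\mathcal F_\sigma(q^\circ_\omega)\big\rangle=\mathcal F_\sigma(p_0)\longrightarrow\kappa:=\mathcal F_{\bar\sigma}(p_0)\ne0.$$

Fix a compact interval containing $T$ and $T+v$. For bounded $y_i$, the second derivatives of $q_\omega$ and $q_\omega^\circ$ are uniformly bounded on this interval, and $q^\circ_\omega$ is uniformly positive there. Equation (19) and interpolation imply that $q_\omega-q_\omega^\circ\to0$ in $C^1$ on the interval, in probability. Hence $\mathcal F_\sigma(q_\omega)-\mathcal F_\sigma(q_\omega^\circ)\to0$ in probability.

Both terms are uniformly bounded. The first is at most $C_0$ in absolute value, by the proof of equation (17) at fixed $\omega$, and the second is at most $\max_T|M_{p_0}|$. Thus $D_i(\Pi_i\psi)\to\kappa$, and equation (17) gives $D_i(\psi)\to\kappa$.

The regular index was arbitrary, so this convergence is uniform over regular indices. The other indices contribute at most $C_0$ each. Therefore

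$$\frac1N\sum_{i=1}^ND_i(\psi)\longrightarrow\kappa\ne0.\tag{22}$$

## SI.6 Derivation of the uncertainty relation

Suppose that equation (5) fails for every $c>0$. There is then a sequence of representations with $I[s;x]\le Nr$ along which

$$\frac{\Phi[s|x]}N\to0,\qquad\frac{(1+\Phi[s|x])\,\Phi[x|s]^2}N\to0.$$

Pass to a subsequence and choose the rotation as in **SI.5**. Fix $\eta>0$ with $C_0\sqrt{2\eta}\le|\kappa|/4$, and put

$$\varepsilon_0=\frac\eta{\sqrt{N(1+\Phi[s|x])}}.$$

By equation (15), $\|\psi_\varepsilon-\psi\|\le2\eta$ for $|\varepsilon|\le\varepsilon_0$. By equations (17), (18), and (22), sufficiently far along the sequence, $h'$ has the sign of $\kappa$ and satisfies $|h'|\ge N|\kappa|$ throughout this interval. Rotating in the direction that lowers $h$ and applying equation (14) gives

$$\Phi[x|s]\ge N|\kappa|\varepsilon_0=|\kappa|\eta\sqrt{\frac N{1+\Phi[s|x]}}.$$

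This contradiction proves equation (5). The lower bound in equation (7) follows, because the sum $\Psi$ of the two potentials satisfies $\Psi\ge cN$ or $(1+\Psi)\Psi^2\ge cN$.

For a coordinatewise encoder, $x=(x_1,\dots,x_N)$ with independent pairs $(s_i,x_i)$. By concavity of the logarithm, each potential is at least the sum of the corresponding one-cause potentials. At least half of the pairs satisfy $I[s_i;x_i]\le2r$. Equation (5), with one cause and rate $2r$, bounds the cost of each such pair below by a positive constant.

## SI.7 Smoothly sliced random codes

This section replaces a one-cause channel by a scalar representation with a small encoder potential and no larger posterior Fisher information.

Let $(u_i,s_i)$ be independent copies of a pair with $J[s_1|u_1]<\infty$. Write $u=(u_1,\dots,u_N)$, let $\mu$ be its law, and define $\iota(u,s)$ as in **SI.1**. Fix a smooth function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}\chi(t-\ell)^2=1$. For a slice width $\lambda\ge1$, put

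$$\zeta=\frac{16}{\lambda^2}\sup_t\sum_\ell\chi'(t-\ell)^2.$$

There is a universal $\lambda_0\ge1$ such that, for all $\lambda\ge\lambda_0$,

$$\zeta\le1,\qquad\frac1{1+\zeta/2}+\frac{4e^{-\lambda}}{\zeta^3}<\frac1{1+\zeta/4}.\tag{23}$$

Assume $\lambda\ge\lambda_0$ from now on.

**(1) The codebook.** Let $(u^{(j)},\ell_j)$, for $j\ge1$, be the points of a Poisson process with intensity $e^{(\ell+2)\lambda}\mu(du)$ on each integer level $|\ell|\le L$. There are finitely many points almost surely. Averaging over the codebook is denoted by $\mathbb E$. Define weights

$$b_0=\zeta,\qquad b_j(s)=e^{\iota(u^{(j)},s)-(\ell_j+2)\lambda}\,\chi\big(\iota(u^{(j)},s)/\lambda-\ell_j\big)^2,$$

with $b_j=0$ where $\iota=-\infty$. Put $A=\sum_{j\ge1}b_j$, and draw a label $U$ with $P(U=j|s)=b_j(s)/(\zeta+A(s))$.

Every weight with $j\ge1$ is at most $e^{-\lambda}$. If all levels are included, $A(s)$ therefore has mean one and variance at most $e^{-\lambda}$, for almost every $s$. Chebyshev's inequality for the event $A<1-\zeta/2$ then bounds $\mathbb E[(\zeta+A)^{-1}]$ by the left-hand side of the second inequality in (23). For finite $L$, this expectation is at most $1/\zeta$, and it converges to its untruncated value as $L\to\infty$.

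The Mecke equation [18] states that the expected sum of a function over Poisson points equals its integral against the intensity, with the integration point added to the configuration. Adding a point only increases $A$. Hence, for any finite list of non-negative test functions $F$ and $F_0$ with finite right-hand sides below, dominated convergence gives, for all sufficiently large $L$,

$$\begin{aligned}\mathbb E\big\langle F(u^{(U)},\ell_U,s)\,\mathbf 1_{U\ne0}\big\rangle&\le\frac1{1+\zeta/4}\Big\langle\sum_\ell\chi(\iota/\lambda-\ell)^2F(u,\ell,s)\Big\rangle,\\ \mathbb E\big\langle F_0(s)\,\mathbf 1_{U=0}\big\rangle&\le\zeta\langle F_0(s)\rangle.\end{aligned}\tag{24}$$

The right-hand sides refer to the original law of $(u,s)$. For given $N$ and $\lambda$, fix $L$ large enough for the test functions used here and in **SI.8**.

**(2) Fisher information.** Each $\sqrt{b_j}$ is a Lipschitz function of $\sqrt{p(s|u^{(j)})/p(s)}$, which is locally in $H^1$, so the chain rule applies. The score $\nabla_s\log P(U|s)$ equals $\nabla\log b_U$ minus its conditional mean given $s$. Its mean square is therefore at most $\langle|\nabla\log b_U|^2\rangle$.

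For $U=0$ the gradient $\nabla\log b_U$ vanishes, and otherwise it equals $\big(1+2\chi'/(\lambda\chi)\big)\nabla\iota$. Since $\sum_\ell\chi\chi'=0$,

$$\sum_\ell\Big(\chi+\frac{2\chi'}\lambda\Big)^2\le1+\frac\zeta4.$$

Equations (24) and (10) give $\mathbb E\,J[s|U]\le J[s|u]$.

**(3) Entropy of the label.** Write $-\log P(U|s)=\log(\zeta+A)-\log b_U$. By Jensen's inequality, the first term has mean at most $\zeta$. For $U\ne0$, the second is at most $3\lambda-\log\chi^2$. At most two levels are active at any value of $\iota$, so equation (24) bounds this contribution by $3\lambda+\log2$. The label $U=0$ contributes at most $\zeta\log(1/\zeta)$. Thus $\mathbb E\,H[U|s]\le3\lambda+3$.

**(4) Removal of the codebook randomness.** The mean of the integrable vector $(H[s|U],J[s|U],H[U|s])$ lies in the convex hull of its values. By Carathéodory's theorem, it is a convex combination of the values for at most four codebooks. Select one of these with the corresponding probabilities, independently of $s$, and append its index to the label. The resulting finite label $W$ satisfies

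$$H[s|W]=\mathbb E\,H[s|U],\qquad J[s|W]\le J[s|u],\qquad H[W|s]\le3\lambda+5.$$

Number the values of $W$ by integers, and put $x=dW+\xi$ with an independent standard Gaussian scalar $\xi$. Then $J[x|s]\le1$ and $H[x|s]\le H[\xi]+H[W|s]$, so $\Phi[x|s]\le H[W|s]$, as in Proposition 5 of [7]. Also $J[s|x]\le J[s|W]$ and

$$0\le H[s|x]-H[s|W]\le H[W|x],$$

where the right-hand side tends to zero as $d\to\infty$. Therefore, for every $\delta>0$, some scalar representation satisfies

$$\Phi[x|s]\le3\lambda+5,\qquad J[s|x]\le J[s|u],\qquad0\le H[s|x]-\mathbb E\,H[s|U]\le\delta.\tag{25}$$

## SI.8 Derivation of the upper bounds

**(1) The cube-root regime.** Suppose that $r_*<\infty$. Centre $p_0$, denote its variance by $V$, and write $s=u+\sigma_*z$ with $z$ standard Gaussian and independent of $u$. Put $u^{(0)}=0$. Equation (24) gives

$$\mathbb E\big\langle|s-u^{(U)}|^2\big\rangle\le N(\sigma_*^2+\zeta V).$$

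The Gaussian maximum-entropy bound and Jensen's inequality imply

$$\mathbb E\,H[s|U]\le\frac N2\log\big(2\pi e(\sigma_*^2+\zeta V)\big).$$

Since $J[s|u]=N/\sigma_*^2$, equation (25) with sufficiently small $\delta$ yields

$$\Phi[s|x]\le\frac{\zeta VN}{2\sigma_*^2}+\delta\le\frac{CN}{\lambda^2}.$$

By equation (9), the same Fisher bound gives $H[s|x]\ge\frac N2\log(2\pi e\sigma_*^2)$, which is the rate constraint $I[s;x]\le Nr_*$. The prior and all weights are smooth, so the joint density is smooth and positive.

Taking $\lambda=(w-5)/3$ proves equation (6) for $w\ge3\lambda_0+5$. For smaller $w\ge1$, an independent Gaussian $x$ suffices after enlarging $C$. The choice $w=N^{1/3}$ completes the proof of equation (7).

**(2) The linear term.** Take any one-cause channel with $I_1=I[s_1;u_1]<r$. Fix $\lambda$ and let $N\to\infty$. By the law of large numbers, $\iota/N\to I_1$ in $L^1$.

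To bound the rate, assign weights $\pi_0=\zeta$ and $\pi_j=e^{-(\ell_j+2)\lambda}/(1+\ell_j^2)$, so that $\mathbb E\sum_j\pi_j\le5$. For each codebook, non-negativity of relative entropy gives

$$I[s;U]\le\Big\langle\log\frac{P(U|s)}{\pi_U}\Big\rangle+\log\sum_j\pi_j.$$

The ratio is at most $1/\zeta$ for $U=0$. Otherwise it is at most $\zeta^{-1}e^{|\iota|}(2+|\iota|)^2$, because active levels satisfy $|\ell|\le1+|\iota|$. Equation (24) gives

$$\mathbb E\,I[s;U]\le\log(5/\zeta)+\big\langle|\iota|+2\log(2+|\iota|)\big\rangle=NI_1+o(N).$$

For the opposite bound, set $\iota=0$ on the label $U=0$. For every label, $p(s)(1+e^\iota)/2$ is a probability density, so

$$I[s;U]\ge\Big\langle\log\frac{1+e^{\iota(u^{(U)},s)}}2\Big\rangle\ge\big\langle\max\{\iota(u^{(U)},s),0\}\big\rangle-\log2.$$

By equation (24), the event that $U\ne0$ and $\iota\ge NI_1-o(N)$ has mean probability at least $1-\zeta-o(1)$. Hence $\mathbb E\,I[s;U]\ge(1-\zeta)NI_1-o(N)$.

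Equation (25) now supplies, for large $N$, representations with $I[s;x]\le Nr$ and

$$\Phi[s|x]+\Phi[x|s]\le N\Phi[s_1|u_1]+\zeta NI_1+o(N).$$

Letting $\lambda\to\infty$ after $N\to\infty$ removes the second term.

A channel with $I_1=r>0$ is handled by erasing $u_1$ with a small independent probability. This lowers the rate strictly and changes the potential continuously. For $r=0$, an independent Gaussian $x$ attains $N\phi(0)$. Together with **SI.1**, this proves equation (4).

## SI.9 Linear cost under Gaussian sensory noise

Data processing gives $I[s;x]\le Nr$ with $r=\frac12\log(1+V/\tau^2)$, where $V$ is the variance of $p_0$. Suppose that equation (8) fails for every $c>0$. Then **SI.5** applies to some sequence of representations, and $p_0=\nu*\gamma_{\bar\sigma}$. Choose regular indices $i$ along this sequence.

Given $(s_{-i},o,x,y)$, the density of $s_i$ is proportional to $p_0(t)\gamma_\sigma(y_i-t)\gamma_\tau(o_i-t)$. Averaging over $o$ shows that its density given $(s_{-i},x,y)$ has the form

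$$p_0(t)\,\gamma_\sigma(y_i-t)\,e^{-t^2/2\tau^2}\,\mathcal L(t),$$

where $\mathcal L$ is the two-sided Laplace transform of a positive measure depending on the conditioning values.

The square root of this density has mean squared $L^2$ distance at most $2\|Q_i\psi\|^2$ from $\gamma_{\sigma/\sqrt2}(t-a_i)^{1/2}$. The variables $(y_i,a_i)$ have bounded second moments. Conditioning values can therefore be chosen along a subsequence so that $(y_i,a_i)$ converges and $\mathcal L\to e^g/p_0$ almost everywhere, where $g$ is a polynomial of degree at most two.

Each $\mathcal L$ is convex and finite almost everywhere, and hence finite everywhere. Convexity also makes the convergence locally uniform. A finite pointwise limit of moment generating functions on $\mathbb R$ is again a moment generating function [19]. Thus $e^g/p_0$ is the Laplace transform of a finite positive measure.

By equation (20), so is $e^{t^2/2\bar\sigma^2}p_0(t)$. The product of the two transforms is the exponential of a polynomial of degree at most two. After normalisation, the convolution of the two measures is therefore Gaussian, possibly degenerate. Cramér's theorem [20] states that both factors of such a convolution are Gaussian or degenerate. Hence $\log p_0$ is quadratic, contrary to the assumption that $p_0$ is not Gaussian. This proves equation (8).
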